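# Computing the Composite Muon Step via Multiscale Spectral Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovalev (2025) interprets Muon as a trust-region method in the spectral norm and extends it to problems with a convex regularizer. The resulting step is generally no longer an orthogonalization. Already for weight clipping, it is a semidefinite program over two spectral-norm balls with different centers. We ask how much more expensive this step is than a plain Muon step. For every unitarily invariant convex regularizer, we show that the overhead is only polylogarithmic at any fixed relative accuracy. First, we give a non-iterative randomized step of radius $\eta$ at $X$ that uses $O(J)$ eigendecompositions and achieves an $\Omega(1/J)$ fraction of the optimal model decrease, where $J=\lceil\log_2(2+\|X\|/\eta)\rceil$. Neither bound depends on the dimension, the gradient, the regularizer, or any spectral gap. Second, we raise the fraction to $1-\delta$ with $\tilde O(\delta^{-2})$ eigendecompositions. Consequently, the composite trust-region method keeps its convergence rates at polylogarithmically many eigendecompositions per iteration, whereas the standard bound for splitting methods is $\sqrt{\min\{m,n\}}$ for $m\times n$ matrices.

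## 1 Introduction

The Muon optimizer (Jordan et al., 2024) has made the spectral norm a standard way to measure updates of weight matrices. There is also growing interest in controlling the spectrum of the weights themselves (Pethick et al., 2025; Newhouse et al., 2025). Both aims meet in the composite problem

$$\min_{X\in\mathcal X}\,[F(X)=f(X)+R(X)],\tag{1}$$

where $f$ is differentiable and $R$ is proper, closed, and convex.

**Spectral geometry.** The space $\mathcal X$ is either the space $\mathbb S^N$ of symmetric matrices or $\mathbb R^{m\times n}$, in which case we set $N=m+n$. We write $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$ for the spectral, nuclear, and Frobenius norms. Then $\|\cdot\|_*\le\rho\|\cdot\|_F$, with $\rho=\sqrt N$ and $\rho=\sqrt{\min\{m,n\}}$, respectively.

**Invariant regularizer.** Throughout, for all orthogonal $U$ and $U'$,

$$R(UXU^\top)=R(X)\ \text{ if }\mathcal X=\mathbb S^N,\qquad R(UXU')=R(X)\ \text{ if }\mathcal X=\mathbb R^{m\times n}.\tag{A1}$$

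This covers all Schatten-norm penalties and balls, the positive semidefinite cone, the spectrahedron, and the log-determinant barrier.

**Model of computation.** We use exact arithmetic and count eigendecompositions of order at most $N$. Each is accompanied by $\tilde O(1)$ matrix products. We access $R$ through values of $r(y)=R(\operatorname{diag}y)$ and through the *vector step*

$$\max_y\ \langle a,y\rangle-r(y)\quad\text{s.t.}\quad\|y-z\|_\infty\le\eta.\tag{2}$$

For separable $r$, this splits into one-dimensional problems. It is also the diagonal case of problem (3) below, so any solver for (3) must handle it.

### 1.1 Main Motivation: Muon with Weight Clipping

Let $X\in\operatorname{dom}R$ be the current iterate, and let $A$ be the negative gradient or momentum. The method of Kovalev (2025) moves to a solution of

$$v(X,A,\eta)=\max_{\|Y-X\|\le\eta}\Gamma(Y),\qquad \Gamma(Y)=\langle A,Y-X\rangle+R(X)-R(Y).\tag{3}$$

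We call $\Gamma$ the *gain*. It is concave, and $\Gamma(X)=0$. For $R\equiv0$, a solution is the Muon step $X+\eta\operatorname{orth}(A)$, where $\operatorname{orth}(A)$ is the polar factor of $A$.

Weight clipping corresponds to the indicator of a spectral-norm ball. Kovalev (2025, Appendix C) proves convergence in this case, but regards the step as hard to implement and takes this as a reason to use weight decay.

The difficulty is that (3) contains two non-commuting matrices. A Euclidean proximal step with stepsize $t$ depends only on $X+tA$, so one decomposition reduces it to a vector problem (Lewis, 1995). In (3), the matrices $X$ and $A$ cannot be merged in this way.

The obvious shortcuts also fail. Weight decay, and orthogonalization followed by clipping, can both achieve an arbitrarily small fraction of $v$ on $2\times2$ matrices (Appendix A.1). Near a solution of (1), the regularizer cancels most of the gradient, so $v\ll\eta\|A\|_*$. We therefore ask: *can (3) be solved to accuracy relative to $v$ at nearly the cost of one Muon step?*

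### 1.2 Summary of Contributions and Related Work

**A dimension-free step for every invariant regularizer.** Theorem 1 shows that the best of $14J+1$ explicit candidates has expected gain $\Omega(v/J)$. Only one candidate depends on $R$.

The closest results we know concern particular constraints. Solonko et al. (2026) solve the tangent-space problem on the Stiefel manifold exactly. Zhao (2026) treats the spectral sphere when the step is smaller than the top singular value gap. Yang and Lai (2026) bypass the subproblem on manifolds and switch to projected gradient steps near nonsmooth points. Conditional gradient methods (Pethick et al., 2025; Jiang et al., 2026) center the ball at the origin, which avoids the non-commutativity but does not solve (3).

For indicator functions, (3) is a local linear minimization problem. Garber and Hazan (2016) implement a relaxed version on polytopes, and Richtárik et al. (2026) study the exact version with Euclidean balls.

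**Any relative accuracy at polylogarithmic cost.** Theorem 2 reaches expected gain $(1-O(\delta))v$ with $\tilde O(\delta^{-2})$ eigendecompositions. The best earlier bound we know at fixed $\delta$ comes from primal-dual splitting (Chambolle and Pock, 2011). Its primal and dual Frobenius radii are $\rho\eta$ and $O(v/\eta)$, which gives $O(\rho/\delta)$ decompositions under ideal tuning. We remove the polynomial dependence on the dimension.

**An implementable composite method.** Theorem 3 recovers the non-convex and bounded-domain star-convex rates of Kovalev (2025) with these steps. In the deterministic non-convex case, $\tilde O(L\Delta_0/\varepsilon^2)$ eigendecompositions suffice in total to get near a point that is $\varepsilon$-stationary in the nuclear norm. Here $L$ is the smoothness constant and $\Delta_0$ is the initial gap. The standard bounds are larger by a factor $\rho$ with an inner splitting method, and by a factor $\rho^2$ for Euclidean proximal gradient descent.

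**Borrowed techniques.** Dyadic decompositions of Schur multipliers are classical in operator theory (see Aleksandrov and Peller, 2010). Shifted grids and well-separated pairs come from computational geometry (Hochbaum and Maass, 1985; Callahan and Kosaraju, 1995). Our refinement uses the ratio iteration of Dinkelbach (1967) and follows the strategy of Sherman (2013) of boosting a crude approximation by non-Euclidean descent. The new ingredients are the moves (4) and the proof that their total second-order cost is $O(v)$, however large $A$ is.

## 2 Multiscale Trust-Region Step

### 2.1 The Algorithm

We describe the symmetric case. Appendix A.2 reduces the rectangular case to it. Work in a basis where $X=\operatorname{diag}(\lambda)$ with $\lambda_1\ge\dots\ge\lambda_N$. We treat the entry $(i,l)$ according to the distance $|\lambda_i-\lambda_l|$.

**Nearby eigenvalues.** A *random partition of width $w$* cuts the real line at the points $\pm(\omega+kw)$, $k=0,1,\dots$, where $\omega$ is uniform on $(0,w)$. Indices whose eigenvalues lie in the same interval form a *cell*. On a cell, $X$ is close to a multiple of the identity, so we can change to the eigenbasis of the corresponding block of $A$.

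**Distant eigenvalues.** For $\ell_j=2^j\eta$ and $b\in\mathbb Z$, define two windows

$$I^+=\{i:(b-1)\ell_j<\lambda_i<(b+1)\ell_j\},\qquad I^-=\{i:(b-13)\ell_j<\lambda_i<(b-2)\ell_j\}.$$

For a matrix indexed by $I^+\cup I^-$, let $\mathcal D_j$ multiply its two diagonal blocks by $2^{-j}$ and keep the off-diagonal blocks. Let $\Pi$ be the projection onto $|I^+|$ leading eigenvectors of $\mathcal D_j(A_{I^+\cup I^-})$, where the subscript denotes a principal submatrix. The *move* of this pair is

$$\frac\eta2\,\mathcal D_j\big(\Pi-\operatorname{diag}(I,0)\big),\tag{4}$$

padded with zeros. It is zero if a window is empty.

For $q\in\{0,\dots,13\}$, the windows with $b\equiv q\pmod{14}$ are disjoint. Let $V_{jq}$ be the sum of their moves. Computing it takes one block-diagonal eigendecomposition.

> **Algorithm 1** Multiscale Trust-Region Step
>
> **input:** $X\in\operatorname{dom}R$, $A$, $\eta>0$
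>
> 1. Diagonalize $X$ and set $J=\lceil\log_2(2+\|X\|/\eta)\rceil$.
> 2. Sample a partition of width $400\eta$. For each cell $\mathcal C$, write $A_{\mathcal C}=U_{\mathcal C}\operatorname{diag}(a_{\mathcal C})U_{\mathcal C}^\top$ with $a_{\mathcal C}$ non-increasing.
> 3. Let $y$ solve (2) with this $a$ and $z=\lambda$. Set $Y_0=\bigoplus_{\mathcal C}U_{\mathcal C}\operatorname{diag}(y_{\mathcal C})U_{\mathcal C}^\top$.
> 4. Form the candidate $X+(Y_0-X)/801$, with score $\Gamma(Y_0)/801$.
> 5. For $0\le j<J$ and $0\le q<14$, form the candidate $X+V_{jq}$, with score $\langle A,V_{jq}\rangle$.
>
> **output:** a candidate $X_+$ with the highest score

### 2.2 Approximation Guarantee

**Theorem 1.** *Under (A1), Algorithm 1 uses $14J+2$ eigendecompositions and one vector step. Its output always satisfies $\|X_+-X\|\le\eta$ and $\Gamma(X_+)\ge0$. Moreover, for an absolute constant $C_0$,*

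$$\mathbb E\,\Gamma(X_+)\ge\frac{v(X,A,\eta)}{C_0J}.$$

Appendix B.1 contains the proof. It gives $C_0=1.1\cdot10^6$, which we have not optimized, so the theorem is a complexity result and makes no claim about practical speed.

There is no additive error. The spectrum of $X$ may be arbitrarily clustered, and $X$ may lie on a nonsmooth part of the boundary of $\operatorname{dom}R$.

## 3 Multiscale Trust-Region Step with Refinement

### 3.1 The Algorithm

To remove the factor $C_0J$, we replace the trust region with a smooth normalization. Fix $\delta\in(0,1/2]$, and let $p$ be the smallest even integer with $p\ge2\log(eN)/\delta$. With $\|\cdot\|_p$ the Schatten norm, define

$$\varphi(Z)=\zeta(\|Z\|_p/\eta),\qquad \zeta(t)=\begin{cases}1,&t\le1-\delta,\\ 1+(t-1+\delta)^2/(4\delta),&|t-1|\le\delta,\\ t,&t\ge1+\delta.\end{cases}$$

We maximize the ratio $\psi(Z)=\Gamma(X+Z)/\varphi(Z)$. This requires no estimate of $v$.

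> **Algorithm 2** Multiscale Trust-Region Step with Refinement
>
> **input:** $X\in\operatorname{dom}R$, $A$, $\eta>0$; **parameters:** $\delta$, $s\in(0,1)$, $K$
>
> Set $Z_0=0$. For $k=0,\dots,K-1$:
> 1. Run Algorithm 1 on $\big(X+Z_k,\ A-\psi(Z_k)\nabla\varphi(Z_k),\ s\eta\big)$. Denote its output by $X+Z'$.
> 2. If $\psi(Z')<\psi(Z_k)$, set $Z_{k+1}=Z_k$. Otherwise, set $Z_{k+1}=Z'/\max\{1,\|Z'\|_p/(2\eta)\}$.
>
> **output:** $X_+=X+Z_K/\varphi(Z_K)$

### 3.2 Convergence Analysis

**Theorem 2.** *Let (A1) hold. Set $\Theta=\log\big(N(2+\|X\|/\eta)/\delta\big)$ and $\kappa=C_1\Theta$, where $C_1$ is a sufficiently large absolute constant. Choose*

$$s=\frac{\delta}{24p\kappa},\qquad K=\Big\lceil\frac{12\kappa}{s}\log\frac1\delta\Big\rceil.$$

*Then Algorithm 2 uses $O(\Theta^5/\delta^2)$ eigendecompositions and $O(\Theta^4/\delta^2)$ vector steps. Its output always satisfies $\|X_+-X\|\le\eta$ and $\Gamma(X_+)\ge0$, and*

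$$\mathbb E\,\Gamma(X_+)\ge(1-3\delta)\,v(X,A,\eta).$$

We prove this in Appendix B.2. It is an approximate spectral-norm counterpart of the classical reduction of Euclidean proximal steps to vector problems.

## 4 Stochastic Trust-Region Gradient Method with Multiscale Steps

### 4.1 The Algorithm

We return to problem (1), with the smoothness and noise assumptions of Kovalev (2025):

$$\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|,\tag{A2}$$

$$\mathbb E_\xi\, g(X;\xi)=\nabla f(X),\qquad \mathbb E_\xi\|g(X;\xi)-\nabla f(X)\|_F^2\le\sigma^2.\tag{A3}$$

Let $X_0\in\operatorname{dom}R$, $M_0=g(X_0;\xi_0)$, and $\alpha\in(0,1]$. With independent samples $\xi_k$, iterate

$$\begin{aligned}M_{k+1}&=(1-\alpha)M_k+\alpha g(X_k;\xi_k),\\ X_{k+1}&=\text{output of Algorithm 2 on }(X_k,-M_{k+1},\eta)\text{ with }\delta=1/6.\end{aligned}\tag{5}$$

### 4.2 Convergence Analysis

Set $\Delta_0=F(X_0)-\inf F$, assumed finite, and $\chi(X)=v(X,-\nabla f(X),\eta)/\eta$. The next result is proved in Appendix B.3.

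**Theorem 3.** *Under (A1)–(A3), the iterations (5) satisfy*

$$\frac1K\sum_{k<K}\mathbb E\chi(X_k)\le\frac{2\Delta_0}{\eta K}+\frac{3\rho\sigma}{\alpha K}+3\sqrt\alpha\rho\sigma+\frac{4L\eta}\alpha.$$

*Each $X_k$ is within distance $\eta$ of a point $Y_k$ with $\|\nabla f(Y_k)+S_k\|_*\le\chi(X_k)+L\eta$ for some $S_k\in\partial R(Y_k)$.*

*If, in addition, $f$ is star-convex about a minimizer $X^*$ of $F$, and $\operatorname{dom}R$ has diameter at most $D$ with $D\ge\eta$, then*

$$\mathbb E F(X_K)-F(X^*)\le\Big(1-\frac\eta{2D}\Big)^K\Delta_0+\frac{3\eta\rho\sigma}{2\alpha}+3\sqrt\alpha D\rho\sigma+\frac{4LD\eta}\alpha.$$

**Corollary 1.** *Let $\alpha=\min\{1,(\varepsilon/(12\rho\sigma))^2\}$ and $\eta=\alpha\varepsilon/(20L)$. Then $\frac1K\sum_{k<K}\mathbb E\|\nabla f(Y_k)+S_k\|_*\le\varepsilon$ after*

$$K=O\Big(1+\frac{L\Delta_0}{\varepsilon^2}+\frac{\rho^3\sigma^3}{\varepsilon^3}+\frac{L\Delta_0\rho^2\sigma^2}{\varepsilon^4}\Big)$$

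*iterations. Each uses $O\big(\log^5(N(2+K+\|X_0\|/\eta))\big)$ eigendecompositions.*

The corollary follows by substitution and the bound $\|X_k\|\le\|X_0\|+k\eta$. Up to constants, these are the rates that Kovalev (2025, Theorems 2 and 8) obtains from an exact oracle for (3). One difference is that our small subgradient is attained near the iterate rather than at it.

Whether the dependence on $\delta$ in Theorem 2 can be made polylogarithmic remains open.

## Appendix A. Additional Discussions

Both appendices use the following standard facts (Bhatia, 1997). Here $\lambda(B)$ lists the eigenvalues of a symmetric matrix $B$ in non-increasing order.

- **Weyl.** Each $\lambda_i(B)$ is monotone in the semidefinite order and 1-Lipschitz in the spectral norm.
- **Ky Fan.** We have $\langle B,B'\rangle\le\langle\lambda(B),\lambda(B')\rangle$. In particular, a projection onto $k$ leading eigenvectors maximizes $\langle B,P\rangle$ over $0\preceq P\preceq I$ with $\operatorname{tr}P=k$.
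- **Majorization.** A permutation-invariant convex function is monotone under majorization. If it is also invariant under sign changes, it is monotone under weak majorization of nonnegative vectors.

### A.1 Two Shortcuts That Fail

Let $R$ be the indicator of the unit spectral ball, let $0<\eta\le\epsilon\le1/4$, and take

$$X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}1&\epsilon\\\epsilon&0\end{pmatrix},\qquad \operatorname{orth}(A)=\frac1{\sqrt{1+4\epsilon^2}}\begin{pmatrix}1&2\epsilon\\2\epsilon&-1\end{pmatrix}.$$

The projection onto $(\sqrt{1-\eta^2},\eta)$ is at distance $\eta$ from $X$. Hence $v\ge2\epsilon\eta\sqrt{1-\eta^2}-\eta^2\ge\epsilon\eta/2$.

The weight decay step $(1-\eta)X+\eta\operatorname{orth}(A)$ has gain $\eta(\sqrt{1+4\epsilon^2}-1)\le2\epsilon^2\eta$.

Clipping $X+\eta\operatorname{orth}(A)$ keeps its eigenvectors and shrinks its eigenvalue gap. The result $Y$ therefore has $Y_{11}\le1$ and $0\le Y_{12}\le2\epsilon\eta$, so its gain is at most $4\epsilon^2\eta$.

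Both shortcuts thus achieve at most $8\epsilon v$.

### A.2 Rectangular Matrices

Assume $m\le n$. For $X\in\mathbb R^{m\times n}$ and $Y\in\mathbb S^N$ with upper-right block $Y_{12}$, set

$$\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \Sigma=\operatorname{diag}(I_m,-I_n),\qquad \hat R(Y)=\sup_{U\text{ orthogonal}}R\big((UYU^\top)_{12}\big).$$

The function $\hat R$ is closed, convex, even, and invariant, and $\hat R(Y)\ge R(Y_{12})$.

We also have $\hat R(\hat X)=R(X)$. Indeed, if $W=U\hat XU^\top$, then $\widehat{W_{12}}=(W-\Sigma W\Sigma)/2$ is an average of two matrices with the spectrum of $\hat X$. By Ky Fan, the singular values of $W_{12}$ are weakly majorized by those of $X$.

We run Algorithm 1 on $(\hat X,\hat A/2,\eta)$ with regularizer $\hat R$ and return the upper-right block. The symmetric problem has value at least $v$. Taking the block neither lowers the gain nor increases the distance to the center. So Theorem 1 transfers.

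It remains to reduce the vector step for $\hat r$ to one for $r$. The partition is symmetric about zero, and conjugation by $\Sigma$ negates both $\hat X$ and $\hat A$. Thus both $\lambda$ and $a$ are negated by reversing their coordinates. Their middle $n-m$ coordinates vanish. For $a$, this holds because the central block is similar to $\hat B$ for a matrix $B$ with $n-m$ more columns than rows.

Given a feasible $y$, average it with its negated reversal, and then average its middle $n-m$ coordinates. These operations preserve feasibility and $\langle a,y\rangle$, and do not increase $\hat r$. Hence we may take $y=(y',0,-\operatorname{reverse}(y'))$, for which $\hat r(y)=r(y')$. This is an instance of (2) for $r$.

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

Let $X=\operatorname{diag}(\lambda)$, let $Y$ solve (3), and set $Z=Y-X$. We write $\circ$ for the entrywise product and $[B,B']=BB'-B'B$. A kernel $h(x,y)$ is identified with the matrix $(h(\lambda_i,\lambda_l))_{il}$. Define

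$$\mathcal E(P)=\sum_{i,l}|\lambda_i-\lambda_l|\,P_{il}^2.$$

The first lemma splits $A$ into a part of small nuclear norm and a part that nearly commutes with $X$.

**Lemma 1.** *There is a decomposition $A=\Lambda+cI+\sum_k\gamma_kP_k$, with $\gamma_k>0$ and orthogonal projections $P_k$, such that*

$$\eta\|\Lambda\|_*+\tfrac12\sum_k\gamma_k\mathcal E(P_k)\le v,\qquad [P_k,Z]_{il}=(\lambda_i-\lambda_l)(P_k)_{il}.\tag{6}$$

Next we split $Z$ by scale. Let $H_w(x,y)$ be the probability that a random partition of width $w$ separates $x$ and $y$, and write $H=H_{400\eta}$. With the tent function $\tau_\ell(u)=\max\{0,1-|u|/\ell\}$, define

$$\nu(u)=2\tau_{6\eta}(u)-\tau_{3\eta}(u),\qquad g_j(u)=\tau_{3\ell_j}(u-6\ell_j)+\tfrac12\tau_{3\ell_j}(u-9\ell_j),$$

$$\phi_{jq}(x)=\sum_{b\equiv q\ (\mathrm{mod}\ 14)}\tau_{\ell_j}(x-b\ell_j),\qquad h_{jq}(x,y)=H(x,y)\,g_j(x-y)\,\phi_{jq}(x).$$

All these functions take values in $[0,1]$. The function $\nu$ equals one for $|u|\le3\eta$ and vanishes for $|u|\ge6\eta$. The function $g_j$ is piecewise linear, with values $0,1,0$ at $3\ell_j,6\ell_j,12\ell_j$. We have $\sum_q\phi_{jq}=1$, and

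$$\nu(u)+\sum_{j<J}\big(g_j(u)+g_j(-u)\big)=1\qquad\text{for }|u|\le2\|X\|.$$

Regarding $\nu$ and $g_j$ as kernels in $x-y$, we obtain

$$H\circ Z=H\circ\nu\circ Z+\sum_{j,q}(T_{jq}+T_{jq}^\top),\qquad T_{jq}=h_{jq}\circ Z.\tag{7}$$

The matrix $T_{jq}$ is supported on the blocks $I^+\times I^-$ of the pairs that form $V_{jq}$.

Call a kernel $h$ *$(c_1,c_2)$-regular* if, for all $W\in\mathbb R^{N\times N}$ and all symmetric $P$,

$$\|h\circ W\|\le c_1\|W\|,\qquad \big\|[P,h\circ W]-h\circ[P,W]\big\|_F\le c_2\|W\|\sqrt{\mathcal E(P)/\eta}.$$

**Lemma 2.** *For $w\ge8\eta$, the kernel $H_w$ is $(2,1)$-regular. The kernels $\nu$ and $h_{jq}$ are $(3,6)$-regular.*

**Lemma 3.** *We have*

$$|\langle A,H\circ\nu\circ Z\rangle|\le\frac v4,\qquad \sum_{j,q}\frac{\langle A,[T_{jq},T_{jq}^\top]\rangle}{\ell_j}\le2400\,v.$$

The last two lemmas describe the candidates.

**Lemma 4.** *We have $\|Y_0-X\|\le801\eta$, $\Gamma(Y_0)\ge0$, and $\mathbb E\,\Gamma(Y_0)\ge v-\langle A,H\circ Z\rangle$.*

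**Lemma 5.** *We have $\|V_{jq}\|\le\eta$ and $R(X+V_{jq})\le R(X)$. For $0\le t\le1/3$,*

$$\langle A,V_{jq}\rangle\ge\frac t2\langle A,T_{jq}\rangle-\frac{t^2}{4\ell_j}\langle A,[T_{jq},T_{jq}^\top]\rangle.$$

These lemmas imply the theorem as follows. By Lemmas 4 and 5 and the concavity of $\Gamma$, every candidate lies in the trust region. Its score is nonnegative and is at most its gain.

Put $\Omega=\sum_{j,q}\langle A,T_{jq}\rangle$. Lemmas 3 and 4 and identity (7) give

$$\mathbb E\,\Gamma(Y_0)\ge\tfrac34v-2\Omega.$$

Lemmas 3 and 5 with $t=1/9600$ give

$$38400\sum_{j,q}\langle A,V_{jq}\rangle\ge2\Omega-2400\,tv=2\Omega-\tfrac14v.$$

Adding the two inequalities and bounding each score by $\Gamma(X_+)$, we get

$$(801+38400\cdot14J)\,\mathbb E\,\Gamma(X_+)\ge v/2.\qquad\blacksquare$$

#### B.1.1 Proof of Lemma 1

The point $X\in\operatorname{dom}R$ is interior to the trust region, so the subdifferential sum rule applies, as in Lemma 3 of Kovalev (2025). It yields $A=\Lambda+S$ with $S\in\partial R(Y)$ and $\langle\Lambda,Z\rangle=\eta\|\Lambda\|_*$. Thus

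$$v=\eta\|\Lambda\|_*+\big(R(X)-R(Y)-\langle S,X-Y\rangle\big).\tag{8}$$

Write $S=U\operatorname{diag}(s)U^\top$ with $s$ non-increasing. Then $S=s_NI+\sum_k\gamma_kP_k$, where $\gamma_k=s_k-s_{k+1}$ and $P_k$ projects onto the first $k$ columns of $U$. We keep only the terms with $\gamma_k>0$.

By (A1), $\langle S,QYQ^\top-Y\rangle\le0$ for all orthogonal $Q$. Differentiating at $Q=I$ gives $[S,Y]=0$. Each $P_k$ is a spectral projection of $S$, so it also commutes with $Y$. Hence $[P_k,Z]=-[P_k,X]$, which is the identity in (6).

Let $X'=U\operatorname{diag}(\lambda)U^\top$. Since $R(X)=R(X')\ge R(Y)+\langle S,X'-Y\rangle$, the bracket in (8) is at least

$$\langle S,X'-X\rangle=\sum_k\gamma_k\big(\lambda_1+\dots+\lambda_k-\langle P_k,X\rangle\big).$$

Fix $k$ and put $B=P_k-\operatorname{diag}(I_k,0)$. Then $\operatorname{tr}B=0$ and $\sum_lB_{il}^2=(B^2)_{ii}=|B_{ii}|$. Also, $B_{ii}\le0$ for $i\le k$ and $B_{ii}\ge0$ for $i>k$. Using $|\lambda_i-\lambda_l|\le|\lambda_i-\lambda_k|+|\lambda_l-\lambda_k|$, we obtain

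$$\tfrac12\mathcal E(P_k)\le\sum_i|\lambda_i-\lambda_k|\,|B_{ii}|=-\langle B,X\rangle=\lambda_1+\dots+\lambda_k-\langle P_k,X\rangle.\qquad\blacksquare$$

#### B.1.2 Proof of Lemma 2

**Factorized kernels.** Suppose that $h(x,y)=\int\beta_s(x)\beta'_s(y)\,d\mu(s)$, where both $\beta$ and $\beta'$ satisfy

$$\int\beta_s(x)^2d\mu\le1,\qquad\int(\beta_s(x)-\beta_s(y))^2d\mu\le c\,|x-y|/\eta.$$

We claim that $h$ is $(1,2\sqrt c)$-regular. Viewing $\beta_s,\beta_s'$ as diagonal matrices, we have $h\circ W=\int\beta_sW\beta_s'\,d\mu$. Cauchy–Schwarz gives $\|h\circ W\|\le\|W\|$. Moreover,

$$[P,h\circ W]-h\circ[P,W]=\int\big([P,\beta_s]W\beta_s'+\beta_sW[P,\beta_s']\big)d\mu.$$

The inner product of the first term with any $G$ satisfying $\|G\|_F\le1$ is at most

$$\|W\|\Big(\int\|[P,\beta_s]\|_F^2d\mu\Big)^{1/2}\Big(\int\|G\beta_s'\|_F^2d\mu\Big)^{1/2}\le\|W\|\sqrt{c\,\mathcal E(P)/\eta}.$$

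The second term is bounded in the same way, which proves the claim.

**The individual kernels.** A shifted tent factorizes as

$$\tau_\ell(x-y-d)=\frac1\ell\int\mathbf 1_{[0,\ell)}(x-s)\,\mathbf 1_{[0,\ell)}(y+d-s)\,ds,$$

with $c=2\eta/\ell$. It is therefore $(1,2)$-regular for $\ell\ge2\eta$. By linearity, $\nu$ is $(3,6)$-regular and $g_j$ is $(3/2,3)$-regular.

Give the intervals of a random partition independent uniform signs, and let $e(x)$ be the sign at $x$. Then

$$H_w(x,y)=1-\mathbb E\,e(x)e(y)=\tfrac12\mathbb E(e(x)-e(y))^2\le|x-y|/w,\tag{9}$$

because the expected number of cuts between $x$ and $y$ is $|x-y|/w$. For $w\ge8\eta$, the claim applies to $1-H_w$ with $c=1/4$. The constant kernel $1$ is $(1,0)$-regular, so $H_w$ is $(2,1)$-regular.

The kernel $\phi_{jq}(x)$ acts by left multiplication, and its commutator error is $[P,\phi_{jq}]W$. Since $(\phi_{jq}(x)-\phi_{jq}(y))^2\le|x-y|/\eta$, it is $(1,1)$-regular.

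**Products.** Let $h$ be $(c_1,c_2)$-regular with $|h|\le1$, and let $h'$ be $(c_1',c_2')$-regular. The commutator error of $hh'$ equals

$$\big([P,h\circ(h'\circ W)]-h\circ[P,h'\circ W]\big)+h\circ\big([P,h'\circ W]-h'\circ[P,W]\big).$$

So $hh'$ is $(c_1c_1',\,c_2c_1'+c_2')$-regular. It follows that $g_j\phi_{jq}$ is $(3/2,4)$-regular and $h_{jq}$ is $(3,11/2)$-regular. $\blacksquare$

#### B.1.3 Proof of Lemma 3

Let $P$ be one of the projections in Lemma 1, and write $\mathcal E=\mathcal E(P)$. Every matrix paired with $A$ below has trace zero, so the term $cI$ contributes nothing.

**First inequality.** Put $Z'=\nu\circ Z$. Lemma 2, identity (6), and the support of $\nu$ give

$$\|Z'\|\le3\eta,\qquad\|[P,Z']\|_F\le\sqrt{6\eta\mathcal E}+6\sqrt{\eta\mathcal E}\le9\sqrt{\eta\mathcal E}.$$

If $|x-y|\le w$, then $wH_w(x,y)$ equals $|x-y|$ when $xy\ge0$, and $\max\{|x|,|y|\}$ otherwise. In particular, it does not depend on $w$. Therefore

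$$H\circ Z'=\tfrac1{50}H_{8\eta}\circ Z'.$$

Let $e$ be the diagonal sign matrix from (9) for width $8\eta$, and let $B=P-ePe$. Then

$$\langle P,H_{8\eta}\circ Z'\rangle=\mathbb E\langle B,Z'\rangle,\qquad \mathbb E\|B\|_F^2=2\sum_{i,l}H_{8\eta}(\lambda_i,\lambda_l)P_{il}^2\le\frac{\mathcal E}{4\eta}.$$

Split $B$ and $Z'$ into blocks with respect to $P$ and $P^\perp=I-P$. The matrix $B$ is a difference of two projections of equal rank. Hence $PBP\succeq0$ and $P^\perp BP^\perp\preceq0$, and each has nuclear norm $\|B\|_F^2/2$. The off-diagonal part of $Z'$ has Frobenius norm $\|[P,Z']\|_F$. Thus

$$\mathbb E|\langle B,Z'\rangle|\le3\eta\,\mathbb E\|B\|_F^2+9\sqrt{\eta\mathcal E}\;\mathbb E\|B\|_F\le\big(\tfrac34+\tfrac92\big)\mathcal E\le6\mathcal E.$$

Lemma 2 also gives $|\langle\Lambda,H_{8\eta}\circ Z'\rangle|\le6\eta\|\Lambda\|_*$. Summing over the decomposition of $A$ and using (6), we get $|\langle A,H\circ Z'\rangle|\le12v/50\le v/4$.

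**Second inequality.** For any matrix $T$,

$$\langle P,[T,T^\top]\rangle=\|PTP^\perp\|_F^2-\|P^\perp TP\|_F^2\le\|[P,T]\|_F^2.$$

By Lemma 2, $\|[P,T_{jq}]\|_F\le\|h_{jq}\circ[P,Z]\|_F+6\sqrt{\eta\mathcal E}$.

For $u>0$, we have $\sum_jg_j(u)/\ell_j\le12/u$, since $\sum_jg_j\le1$ and $u\le12\ell_j$ on the support of $g_j$. Also, $\sum_qh_{jq}^2\le g_j$. Identity (6) then yields

$$\sum_{j,q}\frac{\|h_{jq}\circ[P,Z]\|_F^2}{\ell_j}\le12\sum_{\lambda_i>\lambda_l}(\lambda_i-\lambda_l)P_{il}^2=6\mathcal E.$$

Since $\sum_{j,q}\eta/\ell_j\le28$, Minkowski's inequality gives

$$\sum_{j,q}\frac{\langle P,[T_{jq},T_{jq}^\top]\rangle}{\ell_j}\le\big(\sqrt6+6\sqrt{28}\big)^2\mathcal E\le1200\,\mathcal E.$$

Finally, $[T_{jq},T_{jq}^\top]$ is a difference of two positive semidefinite matrices of norm at most $9\eta^2$. So $\Lambda$ contributes at most $9\cdot28\,\eta\|\Lambda\|_*$. By (6), the total is at most $2400\,v$. $\blacksquare$

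#### B.1.4 Proof of Lemma 4

The eigenvalues in a cell lie in an interval of length at most $800\eta$. Rotating within the cell therefore moves $X$ by at most $800\eta$. Replacing $\lambda$ by $y$ adds at most $\eta$.

Let $Y^\pi$ keep only the diagonal blocks of $Y$ given by the cells. It is an average of matrices $eYe$ with diagonal sign matrices $e$, so $R(Y^\pi)\le R(Y)$ and $\|Y^\pi-X\|\le\eta$.

Let $y'$ list the eigenvalues of each block of $Y^\pi$ in non-increasing order. By Weyl, $\|y'-\lambda\|_\infty\le\eta$. By Ky Fan, $\langle A,Y^\pi\rangle\le\langle a,y'\rangle$. Since $\langle A,Y_0\rangle=\langle a,y\rangle$ and $y$ solves (2),

$$\Gamma(Y_0)\ge\Gamma(Y^\pi)\ge v-\langle A,Y-Y^\pi\rangle.$$

Now use $\mathbb E(Y-Y^\pi)=H\circ Z$. The same comparison with $X$ in place of $Y$ gives $\Gamma(Y_0)\ge\Gamma(X)=0$. $\blacksquare$

#### B.1.5 Proof of Lemma 5

Fix one pair of nonempty windows and restrict all matrices to $I^+\cup I^-$. Write $\ell=\ell_j$ and $\theta=\eta/\ell$. Let $V$ be the move (4), and let $B$ be the upper-right block of $\Pi$.

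**Feasibility.** The relation $\Pi^2=\Pi$ gives $BB^\top=\Pi_{++}-\Pi_{++}^2$ and $B^\top B=\Pi_{--}-\Pi_{--}^2$. Hence

$$\|B\|\le\tfrac12,\qquad BB^\top\preceq I-\Pi_{++}\preceq I,\qquad B^\top B\preceq\Pi_{--}\preceq I.$$

In particular, $\|V\|\le\eta$. Completing the square, we find

$$V\preceq\frac\eta2\begin{pmatrix}-\theta BB^\top&B\\B^\top&\theta I\end{pmatrix}\preceq\frac\eta2(\theta+\theta^{-1})\operatorname{diag}(0,I)\preceq\ell\operatorname{diag}(0,I).$$

Symmetrically, $V\succeq-\ell\operatorname{diag}(I,0)$.

The two windows are at least $\ell$ apart. By Weyl, adding $V$ to $X$ does not increase any of the $|I^+|$ largest eigenvalues, and does not decrease any of the $|I^-|$ smallest. Since $\operatorname{tr}V=0$, the spectrum of $X+V$ is majorized by that of $X$. The pairs forming $V_{jq}$ are disjoint, and majorization is preserved under concatenation. Therefore $R(X+V_{jq})\le R(X)$ and $\|V_{jq}\|\le\eta$.

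**Gain.** For $C\in\mathbb R^{I^+\times I^-}$ with $\|C\|\le1$, let

$$\Pi_C=\operatorname{diag}(I,0)+\frac12\begin{pmatrix}-CC^\top&C\\C^\top&C^\top C\end{pmatrix}.$$

Its trace is $|I^+|$, and

$$\Pi_C\succeq\frac12\begin{pmatrix}I&C\\C^\top&C^\top C\end{pmatrix}\succeq0,\qquad I-\Pi_C\succeq\frac12\begin{pmatrix}CC^\top&-C\\-C^\top&I\end{pmatrix}\succeq0.$$

By Ky Fan, $\langle\mathcal D_jA,\Pi\rangle\ge\langle\mathcal D_jA,\Pi_C\rangle$. Since $\mathcal D_j$ is self-adjoint, this means

$$\langle A,V\rangle\ge\frac\eta2\langle A_{+-},C\rangle-\frac{\eta\theta}4\big(\langle A_{++},CC^\top\rangle-\langle A_{--},C^\top C\rangle\big).$$

Take $C$ to be the $I^+\times I^-$ block of $tT_{jq}/\eta$. It has norm at most one by Lemma 2. Summing over the disjoint pairs proves the last claim. $\blacksquare$

### B.2 Proof of Theorem 2

We first record the properties of the normalization.

**Lemma 6.** *The function $\varphi$ is convex and continuously differentiable, and $\varphi(Z)\ge\max\{1,\|Z\|/\eta\}$. If $\|Z\|\le\eta$, then $\varphi(Z)\le1+\delta$. For all $Z$ and $V$,*

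$$\varphi(Z+V)\le\varphi(Z)+\langle\nabla\varphi(Z),V\rangle+2p\|V\|^2/\eta^2.$$

By Lemma 6 and concavity, $X+Z/\varphi(Z)$ lies in the trust region and has gain at least $\psi(Z)$. In particular, $\psi\le v$.

The rescaling in step 2 does not decrease $\psi$, because $\Gamma$ is concave with $\Gamma(X)=0$ and $\varphi$ is homogeneous on $\{\|Z\|_p\ge2\eta\}$. Writing $\psi_k=\psi(Z_k)$, we thus have

$$\|Z_k\|_p\le2\eta,\qquad0\le\psi_k\le v,\qquad\psi_{k+1}\ge\max\{\psi_k,\psi(Z')\}.$$

Each call to Algorithm 1 has radius $s\eta$ and a center of norm at most $\|X\|+2\eta$. Since $p\le3\Theta/\delta$, its number of scales is $J=O(\Theta+\log C_1)$. So $C_0J\le\kappa$ once $C_1$ is large enough.

In the $k$-th call, the gain of a point $X+Z$ is

$$\Gamma_k(Z)=\Gamma(X+Z)-\psi_k\big(\varphi(Z_k)+\langle\nabla\varphi(Z_k),Z-Z_k\rangle\big).$$

Let $X+Z^*$ solve (3). Convexity of $\varphi$ gives $\Gamma_k(Z^*)\ge v-\psi_k\varphi(Z^*)\ge v-\psi_k-\delta v$. Since $\|Z^*-Z_k\|\le3\eta$, the displacement $\frac s3(Z^*-Z_k)$ is feasible for this call. Theorem 1 therefore gives

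$$\Gamma_k(Z')\ge0,\qquad\mathbb E[\Gamma_k(Z')\mid Z_k]\ge\frac s{3\kappa}(v-\psi_k-\delta v).$$

By Lemma 6, $\Gamma(X+Z')-\psi_k\varphi(Z')\ge\Gamma_k(Z')-2ps^2v$. Also, $1\le\varphi(Z')\le4$, since $\|Z'\|_p\le4\eta$. Hence

$$\psi_{k+1}\ge\psi_k+\tfrac14\Gamma_k(Z')-2ps^2v.$$

Set $d_k=v-\mathbb E\psi_k$. As $2ps^2=\delta s/(12\kappa)$, the last two displays yield

$$d_{k+1}-2\delta v\le\Big(1-\frac s{12\kappa}\Big)(d_k-2\delta v).$$

Since $d_0=v$, the choice of $K$ gives $d_K\le3\delta v$.

There are $K=O(p\kappa^2\delta^{-1}\log(1/\delta))=O(\Theta^4/\delta^2)$ iterations. Each uses $O(\Theta)$ eigendecompositions and one vector step. $\blacksquare$

#### B.2.1 Proof of Lemma 6

The choice of $p$ gives $\|V\|\le\|V\|_p\le e^{\delta/2}\|V\|\le(1+\delta)\|V\|$. The function $\zeta$ is convex, non-decreasing, continuously differentiable, and at least $\max\{1,t\}$. The norm $\|\cdot\|_p$ is smooth away from zero, and $\zeta$ is constant near zero. This proves all claims except the last.

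For $p\ge2$, the inequality of Ball et al. (1994) implies

$$\tfrac12\big(\|Z+V\|_p^2+\|Z-V\|_p^2\big)\le\|Z\|_p^2+(p-1)\|V\|_p^2.$$

Let $u(t)=\|Z+tV\|_p/\eta$. Wherever $u>0$, it follows that $uu''\le(p-1)\|V\|_p^2/\eta^2$. Also, $|u'|\le\|V\|_p/\eta$.

We have $\zeta''\le1/(2\delta)\le p/4$ and $0\le\zeta'\le1$, and $\zeta'$ vanishes below $1/2$. Thus, almost everywhere,

$$\frac{d^2}{dt^2}\zeta(u(t))\le\Big(\frac p4+2p\Big)\frac{e^\delta\|V\|^2}{\eta^2}\le\frac{4p\|V\|^2}{\eta^2}.$$

The first derivative is locally Lipschitz, so integrating twice completes the proof. $\blacksquare$

### B.3 Proof of Theorem 3

We follow the argument of Cutkosky and Mehta (2020) and Kovalev (2025, Lemma 5). Let $\epsilon_k=\|M_{k+1}-\nabla f(X_k)\|_*$. Unrolling (5) gives

$$\begin{aligned}M_{k+1}-\nabla f(X_k)={}&(1-\alpha)^{k+1}(M_0-\nabla f(X_0))+\sum_{i\le k}\alpha(1-\alpha)^{k-i}\big(g(X_i;\xi_i)-\nabla f(X_i)\big)\\&+\sum_{i<k}(1-\alpha)^{k-i}\big(\nabla f(X_i)-\nabla f(X_{i+1})\big).\end{aligned}$$

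The first sum consists of martingale differences, and every step has length at most $\eta$. By (A2) and (A3),

$$\mathbb E\epsilon_k\le(1-\alpha)^{k+1}\rho\sigma+\sqrt\alpha\rho\sigma+L\eta/\alpha.\tag{10}$$

The value $v(X,A,\eta)$ is $\eta$-Lipschitz in $A$ for the nuclear norm. By Theorem 2, the conditional expected gain of step $k$ is at least $\frac\eta2(\chi(X_k)-\epsilon_k)$. By (A2), the decrease of $F$ is at least the gain minus $\eta\epsilon_k+L\eta^2/2$. Therefore

$$\mathbb EF(X_{k+1})\le\mathbb EF(X_k)-\frac\eta2\mathbb E\chi(X_k)+\frac{3\eta}2\mathbb E\epsilon_k+\frac{L\eta^2}2.\tag{11}$$

Summing (11) and using (10) proves the first bound.

Next, let $Y_k$ solve (3) with center $X_k$ and $A=-\nabla f(X_k)$. Identity (8) does not use symmetry, and its bracket is nonnegative. It provides $S_k\in\partial R(Y_k)$ with $\|\nabla f(X_k)+S_k\|_*\le\chi(X_k)$. The second claim now follows from (A2).

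Finally, star-convexity gives $\langle\nabla f(X),X-X^*\rangle\ge f(X)-f(X^*)$. Testing (3) with $X+(\eta/D)(X^*-X)$ yields $\chi(X)\ge(F(X)-F(X^*))/D$. Substituting this into (11) and unrolling the recursion with (10) proves the last bound. $\blacksquare$
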